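# On the optimal choice of expectile levels for principal asymmetric least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal asymmetric least squares (PALS) estimates the central space by combining penalized expectile regressions at $K$ levels. We determine how well $K$ levels can reproduce the directions at all levels of a compact interval $\mathcal T\subset(0,1)$. In the worst case over all dimensions and all distributions with finite second moments, the root mean square error is $K^{-s_*+o(1)}$, where

$$s_*=1+\frac1\pi\arccos\Big(\frac{\lambda}{2+\lambda}\max_{\tau\in\mathcal T}|2\tau-1|\Big)$$

and $\lambda$ is the tuning parameter. Equally spaced levels attain this exponent. Examples whose structural dimension grows with $K$ show that no $K$-dimensional subspace improves it. For the maximum error over levels, any grid fixed in advance has worst-case error of order at least $1/K$, while a bisection rule attains the exponent $s_*$. Principal quantile regression cannot improve on $1/K$ in the worst case. The upper bounds extend to sample PALS and kernel PALS, and the case $\lambda=\infty$ covers misspecified linear expectile regression. The main tool is a sharp inequality for the positive and negative parts of a function in a fractional Sobolev space.

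*Keywords:* adaptive approximation; eigenvalue decay; expectile regression; solution path; sufficient dimension reduction.

## 1. Introduction

Given a response $Y\in\mathbb R$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction (Li, 1991; Cook, 1998) looks for a matrix $\mathbf B$ with

$$Y\perp\!\!\!\perp X\mid \mathbf B^\top X.\tag{1}$$

The smallest column space of such a matrix, when it exists, is the central space $\mathcal S_{Y|X}$. Its dimension is called the structural dimension.

Principal support vector machines (Li, Artemiou and Li, 2011) obtain directions in $\mathcal S_{Y|X}$ from a family of convex problems. To handle heteroscedasticity, principal quantile regression (PQR; Wang, Shin and Wu, 2018) indexes the family by quantile levels. Principal asymmetric least squares (PALS; Soale and Dong, 2022) uses the expectiles of Newey and Powell (1987) instead. Shin, Shin and Artemiou (2024) review these methods.

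Each level gives one direction and costs one fit, so the levels must be chosen. Soale and Dong use nine equally spaced levels and leave the optimal choice open. General results on approximate solution paths (Giesen, Jaggi and Laue, 2012; Ndiaye et al., 2019) give an objective gap of order $K^{-2}$ with $K$ grid points. This corresponds to a coefficient error of order $K^{-1}$, which here also follows from Lipschitz continuity. The expectile loss has a discontinuous second derivative, and we know of no better bound that is free of the dimension and the distribution.

In this paper we find the exact exponent of the worst-case approximation error on a compact range of levels, together with sets of levels that attain it. The exponent lies strictly between $1$ and $3/2$ and varies continuously with the tuning parameter and the range. It also gives the worst-case decay of the eigenvalues of the PALS matrix. Huang, Tian and Lin (2023) study the related eigenvalue decay for sliced inverse regression.

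The exponent comes from a question in analysis. The map $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $1<s<3/2$ (Bourdaud and Meyer, 1991; Oswald, 1992), and Musina and Nazarov (2019) observed that it increases the norm in this range. We need the sharp constant on the line, which we have not found in the literature.

Section 2 states the population results. Sections 3 and 4 treat the sample level and nonlinear dimension reduction, and Section 5 discusses what remains open. The Appendices contain the proofs.

## 2. Population level development

Throughout, $(X,Y)$ has finite second moments, $\Sigma=\mathrm{Var}(X)$ is nonsingular, and $\sigma^2=\mathrm{Var}(Y)>0$. Write $c_\pm=\max(\pm c,0)$ and $\rho_\tau(c)=\tau c_+^2+(1-\tau)c_-^2$. The PALS coefficients $(\alpha_\tau,\beta_\tau)$ minimize

$$\beta^\top\Sigma\beta+\lambda E\rho_\tau\{Y-\alpha-\beta^\top(X-EX)\}.\tag{2}$$

We allow $0<\lambda\le\infty$, where $\lambda=\infty$ means that the penalty is dropped. Suppose $E(X\mid\mathbf B^\top X)$ is linear for a basis $\mathbf B$ of $\mathcal S_{Y|X}$. Under this linear conditional mean condition, Theorem 1 of Soale and Dong (2022) gives $\beta_\tau\in\mathcal S_{Y|X}$. Our upper bounds do not need the condition.

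Fix $\mathcal T=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+<1$. With a finite set of levels $\mathcal L$, PALS recovers $\mathcal S_{\mathcal L}=\mathrm{span}\{\beta_\tau:\tau\in\mathcal L\}$. We measure what a subspace $\mathcal S$ misses by

$$\Delta_2(\mathcal S)=\frac1\sigma\Big\{\int_{\mathcal T}\mathrm{dist}^2(\beta_\tau,\mathcal S)\,d\tau\Big\}^{1/2},\qquad \Delta_\infty(\mathcal S)=\frac1\sigma\sup_{\tau\in\mathcal T}\mathrm{dist}(\beta_\tau,\mathcal S),$$

where distances use $\|b\|_\Sigma=(b^\top\Sigma b)^{1/2}$. For finite $\lambda$, restricting $\beta$ to $\mathcal S$ raises the minimum of (2) by between $1$ and $1+\lambda$ times $\mathrm{dist}^2(\beta_\tau,\mathcal S)$.

The matrix that combines all levels is $\Lambda=\int_{\mathcal T}\beta_\tau\beta_\tau^\top d\tau$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$, padded with zeros. Define

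$$\ell=\frac{\lambda}{2+\lambda}\in(0,1],\qquad s_*=1+\frac1\pi\arccos\Big(\ell\max_{\tau\in\mathcal T}|2\tau-1|\Big).\tag{3}$$

For the range $\mathcal T=[0.1,0.9]$ used by Soale and Dong, the exponent takes the following values.

| $\lambda$ | 0.1 | 1 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $s_*$ | 1.488 | 1.414 | 1.268 | 1.213 | 1.205 |

Let $r_\tau=Y-\alpha_\tau-\beta_\tau^\top(X-EX)$ be the residual. The size of the residuals that change sign between two levels is

$$\delta(\tau,\tau')=\big[E\{\min(r_\tau^2,r_{\tau'}^2)\,\mathbb I(r_\tau r_{\tau'}<0)\}\big]^{1/2}.\tag{4}$$

Let $\bar\beta_\tau$ be the piecewise linear interpolant of $\beta_\tau$ at the chosen levels, so that $\bar\beta_\tau\in\mathcal S_{\mathcal L}$. Positive constants $C$ and $c$ depend only on $\lambda$, $\mathcal T$ and the exponent $s$.

**Theorem 1.** *Let $1<s<s_*$ and $K\ge2$, and let $\tau_-=\tau_1<\cdots<\tau_K=\tau_+$ be equally spaced. Then*

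$$\sum_{k=1}^{K-1}\delta^2(\tau_k,\tau_{k+1})\le C\sigma^2K^{1-2s},\qquad \int_{\mathcal T}\|\beta_\tau-\bar\beta_\tau\|_\Sigma^2\,d\tau\le C\sigma^2K^{-2s}.$$

A residual that changes sign puts a kink in the path. The fit passes this kink to the other residuals, where it can cause further sign changes. The exponent $s_*$ is the order of smoothness at which this feedback can sustain itself, as the next result shows.

**Theorem 2.** *Let $s>s_*$. For every $j\ge1$, there are a dimension $p$ and a distribution satisfying the linear conditional mean condition such that $\gamma_j\ge c\,\sigma^2j^{-2s-1}$.*

Together, the two theorems give the optimal exponent.

**Corollary 1.** *Let $\mathcal L_K$ be the levels in Theorem 1, and take suprema over all dimensions and distributions. As $K\to\infty$,*

$$\sup\Delta_2(\mathcal S_{\mathcal L_K})=K^{-s_*+o(1)},\qquad \sup\inf_{\dim\mathcal S\le K}\Delta_2(\mathcal S)=K^{-s_*+o(1)},\qquad \sup\frac{\gamma_K}{\sigma^2}=K^{-2s_*-1+o(1)}.$$

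Thus equal spacing has the best worst-case exponent for $\Delta_2$, even among subspaces chosen with knowledge of the distribution.

For $\Delta_\infty$, the levels must adapt. Given $\epsilon\in(0,1)$, start from $\{\tau_-,\tau_+\}$ and insert the midpoint of any adjacent pair $\tau<\tau'$ for which

$$\delta(\tau,\tau')/\sigma+(\tau'-\tau)^2>\epsilon.\tag{5}$$

Stop when no such pair remains. This is a bisection scheme of the type introduced by Birman and Solomjak (1967). It uses only the fits at the selected levels and does not require $s_*$.

**Theorem 3.** *(i) For any set $\mathcal L$ of $K\ge1$ levels, there is a distribution with $p=1$ such that $\mathcal S_{\mathcal L}=\{0\}$ and $\Delta_\infty(\mathcal S_{\mathcal L})\ge c/K$.*

*(ii) Let $1<s<s_*$. For every distribution, rule (5) selects at most $C\epsilon^{-1/s}$ levels, and $\sup_{\mathcal T}\|\beta_\tau-\bar\beta_\tau\|_\Sigma\le C\sigma\epsilon$.*

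Since $\Delta_2\le\Delta_\infty$, Corollary 1 shows that no rule satisfies (ii) with $s>s_*$.

Finally we compare with PQR, which replaces $\rho_\tau(c)$ in (2) by $\tau c_++(1-\tau)c_-$.

**Theorem 4.** *Let $\lambda<\infty$, and define $\Delta_2$ from the PQR coefficients. For every $K\ge1$, there is a distribution with $\sigma=1$ such that $\Delta_2(\mathcal S)\ge c/K$ whenever $\dim\mathcal S\le K$.*

In the worst case, PALS therefore needs polynomially fewer levels than PQR to reproduce its own directions.

## 3. Sample level estimation

Sample PALS is (2) under the empirical distribution. Let $\hat\sigma$, $\hat\Sigma$ and $\hat\Lambda$ be the empirical versions of $\sigma$, $\Sigma$ and $\Lambda$, and let $b_k$ be the fitted slope at $\tau_k$. Integrating the outer product of the interpolant gives

$$\hat\Lambda_K=\sum_{k=1}^{K-1}\frac{\tau_{k+1}-\tau_k}{6}\big(2b_kb_k^\top+2b_{k+1}b_{k+1}^\top+b_kb_{k+1}^\top+b_{k+1}b_k^\top\big).$$

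**Corollary 2.** *Theorems 1 and 3(ii) hold with the same constants for every sample with nonsingular $\hat\Sigma$ and $\hat\sigma>0$. For equally spaced levels and $1<s<s_*$, the trace norm of $\hat\Sigma^{1/2}(\hat\Lambda_K-\hat\Lambda)\hat\Sigma^{1/2}$ is at most $C\hat\sigma^2K^{-s}$. Corollary 1 remains true with suprema over samples of all sizes and dimensions.*

For a sample of size $n$, taking $K\ge n^a$ with a fixed $a>1/(2s_*)$ makes this trace norm $o(n^{-1/2})\hat\sigma^2$, uniformly in $p$. When $\lambda=1$ and $\mathcal T=[0.1,0.9]$, one may take $a=0.36$.

## 4. Nonlinear sufficient dimension reduction

Kernel PALS minimizes $\mathrm{Var}\{\varphi(X)\}+\lambda E\rho_\tau\{Y-\alpha-\varphi(X)\}$. Let $\varphi$ range over any closed subspace of centered, square integrable functions of $X$, and denote the minimizer by $\varphi_\tau$. One example is the $L^2$ closure of a centered reproducing kernel Hilbert space. Another is the span of a centered finite basis under the empirical distribution.

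**Corollary 3.** *Theorems 1 and 3(ii) hold with the same constants when $\beta_\tau$ is replaced by $\varphi_\tau(X)$ and $\|\cdot\|_\Sigma$ by the $L^2$ norm.*

The bound on the number of levels is thus free of the kernel, its bandwidth and the size of the basis.

## 5. Conclusion

We have found the exact worst-case exponent for approximating PALS at all levels in a compact range by $K$ levels. Equal spacing attains it for the average error, and bisection attains it for the maximum error.

Our criterion is approximation error, and the levels that minimize sampling variance in a particular model may be different. The examples in Theorem 2 have growing structural dimension, and restricted classes, such as normal predictors, may allow faster rates. We have not determined the factor $K^{o(1)}$ or the behavior of the constants as $\mathcal T$ expands to $(0,1)$.

## Appendix A

Fix $1<s<3/2$ and put $\phi=\pi(s-1)$. With $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$, define

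$$[f,g]_s=\frac1{2\pi}\int|\xi|^{2s}\hat f(\xi)\overline{\hat g(\xi)}\,d\xi,\qquad [f]_s^2=[f,f]_s.$$

Call a real function $f$ *tame* if it is continuous, compactly supported and piecewise smooth with finitely many pieces, and $\{f\ne0\}$ has finitely many components.

**Lemma 1.** *Every tame $f$ satisfies*

$$0\le[f_+,f_-]_s\le\sin\phi\,[f_+]_s[f_-]_s.\tag{6}$$

*The constant is best possible, even for $f_\pm\in C_c^\infty$. Moreover,*

$$\big|[f,|f|]_s\big|\le[f]_s^2/\cos\phi,\qquad [|f|]_s^2\le\frac{1+\sin\phi}{1-\sin\phi}[f]_s^2.\tag{7}$$

The proof uses the classical fractional Hardy inequality on a half-line (Hardy, Littlewood and Pólya, 1952, Theorem 329). We transfer it to intervals by inversion, as Loss and Sloane (2010) do for orders below one.

**Proof.** The restriction of $f$ to a component $U$ of $\{f\neq0\}$ has Fourier transform $O(\xi^{-2})$, so it lies in $H^s$. After contraction and mollification, it is an $H^s$ limit of functions in $C_c^\infty(U)$ of the same sign. We may therefore assume that $f$ is a finite sum of such functions on disjoint intervals.

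For test functions with disjoint supports, the Fourier transform of $|\xi|^{2s}$ gives

$$[g,h]_s=k_s\iint\frac{g(x)h(y)}{|x-y|^{1+2s}}\,dx\,dy,\qquad k_s=-\frac{\Gamma(1+2s)\sin\pi s}{\pi}>0.\tag{8}$$

This proves the first inequality in (6). For $-1/2<s<0$, formula (8) holds without the condition on supports.

*The half-line.* Let $F(x)=x^{s-1/2}k(\log x)$ on $(0,\infty)$, with $k\in C_c^\infty$. For $\mathrm{Re}\,z>0$, its Laplace transform is

$$\frac1{2\pi}\int\hat k(y)\,\Gamma(s+\tfrac12+iy)\,z^{-s-1/2-iy}\,dy.$$

Let $z\to i\xi$, apply Plancherel's theorem in $\log|\xi|$ on each half-line, and use $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$. We get

$$[F]_s^2=\frac1{2\pi}\int H(y)|\hat k(y)|^2dy,\qquad H(y)=\Big|\frac{\Gamma(s+\frac12+iy)}{\Gamma(\frac12+iy)}\Big|^2.\tag{9}$$

The product formula for $\Gamma$ gives

$$\frac{H(y)}{H(0)}=\prod_{n\ge0}\frac{1+y^2/(n+\frac12)^2}{1+y^2/(n+s+\frac12)^2}\ge1.$$

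Hence $[F]_s^2\ge H(0)\int F^2x^{-2s}dx$.

*Intervals.* For $U=(a,b)$, set

$$m(x)=\frac{x-a}{b-x},\qquad d_U(x)=\frac{|m(x)|}{m'(x)}=\frac{|x-a||b-x|}{b-a}.$$

Then $|m(x)-m(y)|^2=m'(x)m'(y)|x-y|^2$. Define $g=(m')^{1/2-s}F\circ m$ on $U$. A change of variables in (8) gives $[g]_s^2=[F]_s^2$ for $-1/2<s<0$. Both sides are analytic in $s>-1/2$, so the identity persists. Consequently

$$[g]_s^2\ge H(0)\int g^2d_U^{-2s}\qquad\text{for }g\in C_c^\infty(U).\tag{10}$$

The same change of variables gives, for $x\in U$,

$$\int_{U^c}\frac{d_U(y)^{s-1/2}}{|x-y|^{1+2s}}\,dy=b_s\,d_U(x)^{-s-1/2},\qquad b_s=\int_0^\infty\frac{y^{s-1/2}\,dy}{(1+y)^{1+2s}}=\frac{\Gamma(s+\frac12)^2}{\Gamma(1+2s)}.\tag{11}$$

Note that $k_sb_s=H(0)\sin\phi$.

*Several intervals.* Put $d=d_U$ on each of our intervals $U$. If $y$ belongs to a different interval, then $d(y)\le\mathrm{dist}(y,U)\le d_U(y)$. Apply the Cauchy–Schwarz inequality in (8) with the weight $\{d(y)/d(x)\}^{s-1/2}$ and its reciprocal. By (11),

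$$[f_+,f_-]_s\le k_sb_s\Big(\int f_+^2d^{-2s}\Big)^{1/2}\Big(\int f_-^2d^{-2s}\Big)^{1/2}.$$

The cross terms within $f_+$ and within $f_-$ are nonnegative by (8). Thus (10) gives $[f_\pm]_s^2\ge H(0)\int f_\pm^2d^{-2s}$, and (6) follows.

*Sharpness.* Take $f_+=F$ and $f_-(x)=F(-x)$, with $k=k_0(\cdot/L)$ for a nonzero $k_0\ge0$. As $L\to\infty$, (9) gives $[f_\pm]_s^2/\int k^2\to H(0)$. By (8),

$$\frac{[f_+,f_-]_s}{\int k^2}=\frac{k_s}{\int k^2}\iint\frac{k(u)k(v)}{\{2\cosh((u-v)/2)\}^{1+2s}}\,du\,dv\longrightarrow k_sb_s.$$

Finally, write $a=[f_+]_s$ and $b=[f_-]_s$. Then $[f,|f|]_s=a^2-b^2$, and

$$[f]_s^2\ge a^2+b^2-2ab\sin\phi\ge|a^2-b^2|\cos\phi,\qquad [|f|]_s^2\le a^2+b^2+2ab\sin\phi.$$

These imply (7). $\Box$

## Appendix B

This appendix proves Theorem 1. Assume $EY=0$ and $\sigma=1$, and index the levels by $t=2\tau-1$. Since $s<s_*$, we can fix $T<1$ with $T>\max_{\mathcal T}|2\tau-1|$ and $\ell T<\cos\phi$. All intervals below lie in $[-T,T]$.

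Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the probability space. Let $P$ be the projection onto the span of the centered predictors, and put $f=\beta^\top(X-EX)$. Since $\rho_\tau'(r)=r+t|r|$, the normal equations of (2) are $\alpha=tE|r|$ and $f=\ell P(Y+t|r|)$. Equivalently,

$$r=Y_0-tA|r|,\qquad Y_0=Y-\ell PY,\qquad Az=Ez+\ell Pz.\tag{12}$$

The operator $A$ is a self-adjoint contraction, and $A\mathbf 1=\mathbf 1$.

By a *path* we mean the solution of $r=g(t)-tB|r|$ in one of two cases:

- the PALS path, with $(g,B)=(Y_0,A)$;
- a path with prescribed intercept, with $(g,B)=(Y_0-a(t),\ell P)$, where $a$ is a real rational function and $|a|+|a'|+|a''|\le C$.

The right side of the equation is a $T$-contraction in $r$. Hence, for any $z$,

$$\|z-r(t)\|\le(1-T)^{-1}\big\|z-g(t)+tB|z|\big\|.\tag{13}$$

In particular, paths are bounded and Lipschitz with constant $C$.

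Let $S$ be a $\{-1,0,1\}$-valued random variable, acting by multiplication. The function $r^S=(\mathrm{Id}+tBS)^{-1}g$ and its first two derivatives are bounded by $C$, and

$$r-r^S=-t(\mathrm{Id}+tBS)^{-1}B(|r|-Sr).\tag{14}$$

By (13), $r$ and $f$ depend continuously on $(X,Y)\in L^2$, uniformly in $t$. It therefore suffices to prove Theorem 1 on a finite probability space. There each path coincides at every $t$ with one of finitely many rational functions $r^S$, so it has finitely many rational pieces.

For an interval $J$, let $t_J$ be its midpoint, and let $3J$, $J/3$ and so on denote concentric dilations. Let $L_J$ be linear interpolation at the endpoints, and put $\mathcal E(F;J)=\sup_J\|F-L_JF\|$. Define

$$\delta(r;J)=\big\|(L_J|r|-|L_Jr|)(t_J)\big\|,\qquad D(r;J)=\delta(r;J)+|J|^2.$$

This agrees with (4), and $|\delta(r;J)-\delta(\tilde r;J)|\le2\sup_J\|r-\tilde r\|$. Let $Z(J)$ be the event that $r$ vanishes somewhere in $J/3$.

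**Lemma 2.** *For every path,*

*(a) $\delta(r;J)\le\mathcal E(r;J)+\mathcal E(|r|;J)\le CD(r;J)$;*

*(b) $\|r(t)1_{Z(J)}\|\le CD(r;J)$ for $t\in J/3$.*

*Part (a) holds on any probability space.*

**Proof.** Write $h=|J|$, $l=L_Jr$ and $D=D(r;J)$. The first inequality in (a) is the triangle inequality.

At each sample point, $L_J|r|-|l|$ is nonnegative and concave in $t$, so it is at most twice its midpoint value. Also $L_Jg=g+O(h^2)$ and $L_J(t|r|)=tL_J|r|+O(h^2)$. Interpolating the equation of the path gives $\|l-g+tB|l|\|\le CD$. Now (13) bounds $\|r-l\|$, and (a) follows.

For (b), let $u$ and $u^*$ be the slopes of $l$ and $L_J|r|$, so that $|u^*|\le|u|$. Let $Z_0$ be the event that $l$ vanishes in $(2/3)J$. On $Z_0$, the endpoint values have opposite signs and size at least $h|u|/6$. Thus $h\|u1_{Z_0}\|\le6D$, and $|l|\le h|u|$ on $Z_0$. Off $Z_0$, the function $l$ has a constant sign $S_0$ on $J/3$, and $|l|\ge h|u|/6$ there.

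Put $S_t=\mathrm{sign}\,r(t)$. For $t\in J/3$, we claim that

$$\|u^*-S_tu\|\le CD/h.$$

The part on $Z_0$ is already bounded. Off $Z_0$, the quantity $u^*-S_0u$ is the slope of $L_J|r|-|l|$ on $J/3$, so its norm is at most $CD/h$. Where $S_t\ne S_0$, we have $h|u|/6\le|l(t)|\le|r(t)-l(t)|$. Part (a) now proves the claim.

Differentiate the equation of the path, and also take its difference quotient over $J$. For all but finitely many $t$,

$$(\mathrm{Id}+tBS_t)r'=g'-B|r|,\qquad u+tBu^*=g'-B|r|+O(h).$$

Hence $\|r'-u\|\le CD/h$ on $J/3$. Integration gives $\big\|\sup_{J/3}|r-l|\big\|\le CD$.

On $Z(J)\setminus Z_0$, evaluating at a zero of $r$ shows that

$$\sup_{J/3}|l|\le3\inf_{J/3}|l|\le3\sup_{J/3}|r-l|.$$

Together with the bound on $Z_0$, this proves (b). $\Box$

If $J\subset I$, then $\mathcal E(F;J)\le2\mathcal E(F;I)$. Therefore

$$D(r;J)\le CD(r;I)\qquad\text{for }J\subset I.\tag{15}$$

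For an interval $I$, we compute $[\cdot]_s$ in the variable $x=(t-t_I)/|I|$. For random functions, we average the squared norm over the probability space. Let $\chi\ge0$ be a fixed smooth cutoff in $x$ that is supported in $I/3$, equals one on $I/9$, and is positive exactly on an interval. We use three standard facts.

First, multiplication by $x$ is bounded for $[\cdot]_s$ on functions supported in $I$. Second, if $\|F\|\le M$ and $\|d^2F/dt^2\|\le C$ on $I/3$, then

$$[\chi F]_s\le C(M+|I|^2).\tag{16}$$

Third, for intervals $J$ of length $q|I|$ with bounded overlap,

$$\sum_J\mathcal E(F;J)^2\le Cq^{2s-1}[F]_s^2.\tag{17}$$

Indeed, $\mathcal E(F;J)^2\le\iint_{J\times J}\|F'(x)-F'(y)\|^2\,dx\,dy$, while $[F]_s^2$ is a constant multiple of $\iint\|F'(x)-F'(y)\|^2|x-y|^{1-2s}\,dx\,dy$.

**Lemma 3.** *If $r$ has a prescribed intercept and $|I|\le c$, then*

$$[\chi(r-L_Ir)]_s+[\chi(|r|-L_I|r|)]_s\le CD(r;I).$$

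**Proof.** Write $D=D(r;I)$ and $Z=Z(I)$. Let $S$ be zero on $Z$, and elsewhere let it be the constant sign of $r$ on $I/3$. By Lemma 2(b) and (14), both $\|r-r^S\|$ and $\|1_Zr^S\|$ are at most $CD$ on $I/3$. Put

$$y=\chi1_Zr^S,\qquad w=\chi(r-1_{Z^c}r^S),\qquad u=\chi(|r|-Sr^S)=Sw+1_Z|w|.$$

Then $w-y=-t\ell Pu$, and $[y]_s\le CD$ by (16). Each coordinate of $w$ is tame, so (7) gives

$$|[u,w]_s|\le[w]_s^2/\cos\phi,\qquad [u]_s\le C[w]_s.$$

Set $\tilde y=y-|I|x\ell Pu$. Then $w-\tilde y=-t_I\ell Pu$ and $[\tilde y]_s\le CD+C|I|[w]_s$. Since $P$ is an orthogonal projection,

$$[w-\tilde y]_s^2=-t_I\ell\,[w-\tilde y,u]_s\le\frac{\ell T}{\cos\phi}[w]_s^2+C[\tilde y]_s[w]_s.$$

As $\ell T<\cos\phi$, it follows that $[w]_s\le C[\tilde y]_s$. For small $|I|$, this gives $[w]_s+[u]_s\le CD$. It remains to apply (16) to $r^S-L_Ir$ and $Sr^S-L_I|r|$. Both are bounded by $CD$ on $I/3$, by Lemma 2. $\Box$

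The intercept in (12) is not shrunk by $\ell$, so Lemma 3 does not apply directly to the PALS path. We show that, along any nested sequence of intervals, the intercept can slow the decay of $D$ only a bounded number of times.

**Proof of Theorem 1.** Let $r$ be the PALS path, and write $D(J)=D(r;J)$.

*Step 1: a monotone quantity.* For a $\{-1,1\}$-valued $S$, put

$$v_S(t)=(\mathrm{Id}+tAS)^{-1}\mathbf 1,\qquad m_S(t)=\langle\mathbf 1,Sv_S(t)\rangle.$$

Both are bounded and Lipschitz in $t$, uniformly in $S$. If $S'\le S$ and $G=\{S'\ne S\}$, then

$$m_S-m_{S'}\ge c\|v_S1_G\|^2.\tag{18}$$

To see this, write $v=v_S$ and $v'=v_{S'}$, so that $\mathbf 1=v+tASv=v'+tAS'v'$. Symmetry of $A$ gives $m_S-m_{S'}=2\langle v,v'1_G\rangle$. Also $\|v-v'\|\le T\|Sv-S'v'\|$. Here $|Sv-S'v'|$ equals $|v-v'|$ off $G$ and $|v+v'|$ on $G$. Hence $\|(v-v')1_G\|\le T\|(v+v')1_G\|$, and

$$4\langle v,v'1_G\rangle\ge(1-T^2)\|(v+v')1_G\|^2\ge(1-T^2)\|v1_G\|^2.$$

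*Step 2: the intercept on a subinterval.* Let $1/q\ge162$ be an integer. Constants do not depend on $q$ until it is fixed in Step 5. Divide a short interval $Q$ into $1/q$ equal cells $Q'$. Put $I=54Q$, and call the intervals $J=54Q'$ its children. The intervals $3J$ lie in $I/27$ and have bounded overlap.

Let $S_I=-1$ where $r<0$ throughout $I/3$, and let $S_I=1$ elsewhere. Then $S_J\le S_I$. Call a child *good* if $m_{S_I}(t_J)-m_{S_J}(t_J)\le q^4$.

Put $a(t)=-Er^{S_I}(t)$, and note that $\alpha=-Er$. The operator $(\mathrm{Id}+tAS_I)^{-1}A$ is symmetric and $A\mathbf 1=\mathbf 1$. So (14) gives, on $I/3$,

$$\alpha-a=2t\,\langle v_{S_I},\,r_-1_{\{S_I=1\}}\rangle.$$

The second argument is supported on $Z(I)$. By Lemma 2(b), $|\alpha-a|\le M:=CD(I)$ on $I/3$.

At $t_J$, the part of that argument outside $\{S_J\ne S_I\}$ is supported on $Z(J)$. For a good child, (18) and Lemma 2(b) therefore give

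$$|\alpha-a|(t_J)\le Cq^2D(I)+CD(J).\tag{19}$$

*Step 3: comparison paths.* For a small constant $\eta>0$, let $\mathcal B$ consist of the numbers $\pm M(1+\eta)^{-k}$. Here $k$ runs from zero to the first integer with $(1+\eta)^{-k}\le q^2$. Thus $\mathcal B$ has at most $C\eta^{-1}\log(1/q)$ elements.

For $b\in\mathcal B$, let $r_b$ be the path with prescribed intercept $a+b$, and put $e_b=a+b-tE|r_b|$. Apply (13) to each of the two equations, and use $\alpha=tE|r|$. We obtain

$$\|r-r_b\|\le C|e_b|\le C|\alpha-a-b|.\tag{20}$$

By (15) and (20), $D(r_b;I/3)\le CD(I)$. Apply Lemma 3 to $r_b$ on $I/3$. The corresponding cutoff $\chi$ equals one on $I/27$. With $L=L_{I/3}$, write

$$e_b=(a+b-tEL|r_b|)-tE(|r_b|-L|r_b|).$$

By (20) and Lemma 2(a), the first term is bounded by $CD(I)$ on $I/3$, and its second derivative is bounded by $C$. So (16) and Lemma 3 give $[\chi e_b]_s\le CD(I)$. By (7), the same bound holds for $\chi|e_b|$.

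Put $F_b(J)=\delta(r_b;J)+\mathcal E(|e_b|;3J)$. Lemma 2(a) and (17) now give

$$\sum_JF_b(J)^2\le Cq^{2s-1}D(I)^2.\tag{21}$$

*Step 4: good children.* Suppose first that $\alpha-a$ takes a value $b\in\mathcal B$ somewhere in $J$. Then $e_b$ vanishes at that point, so the nonnegative affine function $L_{3J}|e_b|$ is at most $\mathcal E(|e_b|;3J)$ there. The point lies in the middle third of $3J$, so $\sup_{3J}|e_b|\le4\mathcal E(|e_b|;3J)$. By (20), $\delta(r;J)\le CF_b(J)$.

Otherwise, $\alpha-a$ stays in one gap of $\mathcal B$ throughout $J$. This gap has length at most $\eta|\alpha-a|(t_J)+2q^2M$. Let $b$ be one of its endpoints. For a good child, (19) and (20) give

$$\delta(r;J)\le F_b(J)+C\eta D(J)+Cq^2D(I).$$

Fix $\eta$ so that $C\eta\le1/2$, and note that $|J|^2\le q^2D(I)$. In both cases, $D(J)\le C\max_bF_b(J)+Cq^2D(I)$. By (21),

$$\sum_{J\text{ good}}D(J)^2\le C\log(1/q)\,q^{2s-1}D(I)^2.\tag{22}$$

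*Step 5: iteration.* Define $W(I)=\exp\{4q^{-4}\log(1/q)\,m_{S_I}(t_I)\}$. Suppose $|I|$ is small enough in terms of $q$. Then (18) and the Lipschitz bound on $m_S$ give $W(J)\le2W(I)$ for every child, and $W(J)\le2q^4W(I)$ for a child that is not good. Use (22) for the good children and (15) for the others:

$$\sum_JW(J)D(J)^2\le C\log(1/q)\,q^{2s-1}W(I)D(I)^2.$$

Given $1<s'<s$, fix $q$ so that the factor on the right is at most $q^{2s'-1}$. The weights $W$ are now bounded above and below by positive constants. Start from a sufficiently fine equal partition of the range of $t$, and iterate. The cells $Q$ of generation $k$ satisfy $\sum_QD(54Q)^2\le Cq^{k(2s'-1)}$.

For any equal partition with small mesh $h$, take the last generation whose cells have length at least $h$. Each cell of the partition lies in some $54Q$, and each $54Q$ contains boundedly many of them. By (15), $\sum_JD(J)^2\le Ch^{2s'-1}$. For $h$ bounded away from zero, this bound is trivial.

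Since $s'<s<s_*$ are arbitrary, the first assertion follows. The second follows from Lemma 2(a), because $f=P(Y-r)$. $\Box$

## Appendix C

**Proof of Theorem 2.** We construct a rough curve of residuals, and then a regression that produces it. We may assume $s<3/2$. For $\theta=\ell(2\tau-1)$, put

$$\kappa=\Big(\frac{1+\theta}{1-\theta}\Big)^{1/2},\qquad x=\frac{\kappa^{-1}-\kappa}{\kappa+\kappa^{-1}+1}=\frac{-2\theta}{2+\sqrt{1-\theta^2}}\in(-1,1).$$

The map $\tau\mapsto x$ is smooth with nonzero derivative, and we use $x$ as the parameter. Let $\psi_x(z)=\kappa z_+-\kappa^{-1}z_-$, which is a positive multiple of $z+\theta|z|$. Direct calculation gives

$$\psi_x\{-\psi_x(z)\}=-z,\qquad \psi_x(x+1)+\psi_x(x-1)=-x.\tag{23}$$

*Step 1: a rough curve.* Since $s>s_*$, some interior level of $\mathcal T$ has $|\theta|>\cos\phi$. Denote its parameters by $x_0$ and $\kappa_0$. Then $\sin\phi>2/(\kappa_0+\kappa_0^{-1})$. By the sharpness in Lemma 1, after rescaling the positive part, there is $g$ with $g_\pm\in C_c^\infty$ and

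$$[g,\psi_{x_0}(g)]_s=\kappa_0[g_+]_s^2+\kappa_0^{-1}[g_-]_s^2-(\kappa_0+\kappa_0^{-1})[g_+,g_-]_s<0.\tag{24}$$

A further small rescaling ensures $\int g\ne0$.

Give $(0,1]\times\mathbb R$ the measure $a^{-2}da\,db$. For $k\in C_c^\infty$, define a continuous curve in its $L^2$ space by

$$R_k(x)(a,b)=a^sk\{(x-b)/a\}.$$

This is the usual wavelet construction of a process with a power law spectrum. For a finite signed measure $\mu$, write $R_k[\mu]=\int R_k(x)\,\mu(dx)$. Plancherel's theorem in $b$ gives

$$\langle R_h[\mu],R_k[\mu]\rangle=\frac1{2\pi}\int|\hat\mu(\xi)|^2\int_0^1a^{2s}\,\mathrm{Re}\{\hat h(a\xi)\overline{\hat k(a\xi)}\}\,da\,d\xi.\tag{25}$$

The inner integral is continuous in $\xi$. As $|\xi|\to\infty$, it equals $\{\pi[h,k]_s+o(1)\}|\xi|^{-2s-1}$.

Put $\nu=s+1/2<2$, and let $\|\cdot\|_u$ denote the inhomogeneous $H^u$ norm. Then $\|R_k[\mu]\|\le C_k\|\mu\|_{-\nu}$ and

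$$\|R_g[\mu]\|\ge c\|\mu\|_{-\nu}.\tag{26}$$

*Step 2: a quadratic form.* Define

$$Q(\mu)=\iint\langle R_g(x),\psi_{x'}\{R_g(x')\}\rangle\,\mu(dx)\mu(dx')=\langle R_g[\mu],\,R_{g_+}[\kappa\mu]-R_{g_-}[\kappa^{-1}\mu]\rangle.$$

We claim that, for a short closed interval $I_0$ centered at $x_0$, we have $Q(\mu)\le-c\|\mu\|_{-\nu}^2$ whenever $\mu$ is supported in $I_0$ and annihilates $1$ and $x$.

Otherwise there are such measures $\mu_n$ with $\|\mu_n\|_{-\nu}=1$, supports shrinking to $x_0$, and $\liminf Q(\mu_n)\ge0$. Any weak limit in $H^{-\nu}$ is supported at $x_0$, so it is a combination of the point mass and its first derivative. It annihilates $1$ and $x$, and is therefore zero. By Rellich's theorem, $\|\mu_n\|_{-\nu-1}\to0$.

For $m\in C_c^\infty$, the standard commutator estimate states that

$$\|m\mu\|_{-\nu}\le\sup|m|\,\|\mu\|_{-\nu}+C_m\|\mu\|_{-\nu-1}.$$

Apply it to $\kappa^{\pm1}-\kappa_0^{\pm1}$, cut off to an arbitrarily small neighborhood of $x_0$. This shows that replacing $\kappa$ by $\kappa_0$ changes $Q(\mu_n)$ by $o(1)$. After the replacement, (24) and (25) bound the form by $-c\|\mu_n\|_{-\nu}^2+C\|\mu_n\|_{-\nu-1}^2$. This is a contradiction, and the claim follows. We take $I_0$ short enough that its levels lie in $\mathcal T$.

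A general $\mu$ on $I_0$ is the sum of a measure annihilating $1$ and $x$ and a combination of two fixed point masses. Since $Q$ is bounded in $H^{-\nu}$, completing the square gives

$$2Q(\mu)\le C\Big\{\Big(\int d\mu\Big)^2+\Big(\int x\,d\mu\Big)^2\Big\}.$$

Rescale $g$ so that $C=1$. For a curve $z$ in an $L^2$ space, write

$$N_z(x,x')=\langle z(x),\psi_{x'}\{z(x')\}\rangle+\langle\psi_x\{z(x)\},z(x')\rangle.$$

We have shown that $1+xx'-N_{R_g}(x,x')$ is a positive semidefinite kernel on $I_0$.

*Step 3: exact normal equations.* Let $w(x)=(\kappa+\kappa^{-1})/2$. The kernel $1/\{w(x)+w(x')\}=\int_0^\infty e^{-uw(x)}e^{-uw(x')}du$ is positive semidefinite. By the Schur product theorem, there is a centered Gaussian process $G$ with the continuous covariance

$$\frac{1+xx'-N_{R_g}(x,x')}{w(x)+w(x')}.$$

By symmetry, $E\{G(x)|G(x')|\}=0$, so $N_G=1+xx'-N_{R_g}$. On the disjoint union of the two measure spaces, $z=(R_g,G)$ therefore has $N_z=1+xx'$.

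On two copies of this union and two atoms of unit mass, define

$$r(x)=\big(z(x),\ -\psi_x\{z(x)\},\ x+1,\ x-1\big).$$

By (23),

$$\langle r(x),\psi_{x'}\{r(x')\}\rangle=N_z(x,x')-xx'+\psi_{x'}(x'+1)-\psi_{x'}(x'-1),$$

which does not depend on $x$. Let $V$ be the closed span of the differences $r(x)-r(x')$, with projection $P_V$. Then $P_V(r+\theta|r|)=0$. The function $Y=r(x)-P_Vr(x)$ does not depend on $x$, and

$$f(x):=Y-r(x)=\theta P_V|r(x)|.\tag{27}$$

*Step 4: singular values.* Take $j+1$ disjoint translates of a fixed smooth bump, rescaled to width $|I_0|/(j+1)$ and supported in $I_0$. On their span, $\|\mu\|_\nu\le Cj^\nu\|\mu\|_0$. Hence

$$\|\mu\|_{-\nu}\ge\|\mu\|_0^2/\|\mu\|_\nu\ge cj^{-\nu}\|\mu\|_0.$$

On a $j$-dimensional subspace of this span, $\int\mu=0$. There (26) gives $\|\int f(x)\mu(x)\,dx\|\ge cj^{-\nu}\|\mu\|_0$. Thus the operator $\mu\mapsto\int f\mu$ on $L^2(I_0)$ has $j$th singular value at least $cj^{-\nu}$.

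*Step 5: a finite-dimensional regression.* Choose a positive probability density on our $\sigma$-finite space, and divide all functions by its square root. Next give this space total mass $\epsilon$, divide all functions by $\sqrt\epsilon$, and add an atom of mass $1-\epsilon$ on which they vanish. These operations preserve inner products and commute with absolute values. Afterwards, $|Eh|\le\sqrt\epsilon\|h\|$ for every transferred function $h$.

By compactness, some finite-dimensional $V_1\subset V$ lies within $\epsilon_1$ of every $f(x)$. Let $X$ be an orthonormal basis of $V_1$. By (27), $r(x)$ satisfies equation (12) for $(X,Y-EY)$ up to an error of $\epsilon_1+o(1)$ as $\epsilon\to0$, uniformly on $I_0$. By (13), the PALS fits are then uniformly as close to $f(x)$ as we wish. Also $\sigma\le\|r(x_0)\|\le C$.

The $\gamma_j$ are the squared singular values of $\mu\mapsto\int_{\mathcal T}\beta_\tau^\top(X-EX)\mu(\tau)\,d\tau$. Step 4 and the change of variable from $x$ to $\tau$ give $\gamma_j\ge c\sigma^2j^{-2s-1}$.

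Finally, replace $X$ by $X'=X+\epsilon_2N$, where $N$ is an independent standard normal vector, and add $\epsilon_2(X'^\top X')^{1/2}$ to $Y$. For small $\epsilon_2$, the bound persists by continuity. The new predictor has a positive density. The new conditional mean is continuous and fails to be differentiable only at the origin, so it is not constant along any direction. The central space is therefore the whole space, and the linear conditional mean condition holds. Appending independent normal predictors makes the central space a proper subspace without changing the fits. $\Box$

## Appendix D

**Proof of Corollary 1.** We have

$$K\gamma_{2K}\le\sum_{j>K}\gamma_j=\sigma^2\inf_{\dim\mathcal S\le K}\Delta_2^2(\mathcal S)\le\sigma^2\Delta_2^2(\mathcal S_{\mathcal L_K}).$$

Apply Theorem 1 on the right and Theorem 2 with $j=2K$ on the left, and let $s\to s_*$ in each. $\Box$

**Proof of Theorem 3.** (i) Fix a nondegenerate closed interval in the interior of $\mathcal T$ that excludes $1/2$. For $h=c/K$ with $c$ small, it contains a point $\tau_0$ at distance more than $7h$ from $\mathcal L$. Let $(X,Y)$ be uniform on the five points

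$$(1,-h),\quad(-2,0),\quad(1,h),\quad(0,1-\tau_0),\quad(0,-\tau_0).$$

Let $e_\tau$ be the $\tau$th expectile of $Y$. If $|e_\tau|\le h$, the equation $E\rho_\tau'(Y-e_\tau)=0$ forces $|\tau-\tau_0|\le7h$. For $\tau\in\mathcal L$, the function $\rho_\tau'(\cdot-e_\tau)$ is therefore affine on $[-h,h]$. Hence $E\{X\rho_\tau'(Y-e_\tau)\}=0$ and $\beta_\tau=0$.

At $\tau=(\tau_0+h)/(1+2h)\in\mathcal T$, we have $e_\tau=0$ and $E\{X\rho_\tau'(Y)\}=2(2\tau-1)h/5$. Since $\alpha_\tau$ is the expectile of $Y-\beta_\tau X$, we also have $|\alpha_\tau|\le2|\beta_\tau|$. The normal equation is $E\{X\rho_\tau'(r_\tau)\}=2\Sigma\beta_\tau/\lambda$. As $\rho_\tau'$ is Lipschitz, it gives $h\le C|\beta_\tau|$. Since $\sigma\le1$ and $\Sigma=6/5$, part (i) follows.

(ii) The error bound is Lemma 2(a). By Theorem 1, at most $\min\{2^k,C\epsilon^{-2}2^{-k(2s-1)}\}$ dyadic intervals of depth $k$ satisfy (5). The sum over $k$ is at most $C\epsilon^{-1/s}$. $\Box$

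**Proof of Theorem 4.** Let $U$ be uniform on $(0,1)$, and let $\varepsilon_1,\ldots,\varepsilon_p$ be independent random signs, independent of $U$. Fix a nonzero $g\in C_c^\infty(0,1)$ with $\lambda\sup|g|\sup|g''|\le\tau_-$. Put

$$Y=\sqrt{12}\,U,\qquad X_j=g'(pU-j+1)+\varepsilon_j\,\mathbb I(U<\tau_-/2).$$

The $X_j$ are centered and uncorrelated, with a common variance $v\in[\tau_-/2,C]$. For $\tau\in\mathcal T$, set $\beta_j=-\lambda g(p\tau-j+1)/(2vp)$. At most one coordinate of $\beta$ is nonzero.

The function $F(u)=\sqrt{12}\,u-\sum_j\beta_jg'(pu-j+1)$ has $F'\ge1$. With $\alpha=F(\tau)$ and $p$ large, the residual therefore has the sign of $U-\tau$. The PQR normal equations, $\Pr(r<0)=\tau$ and $2\Sigma\beta=\lambda E\{X\mathbb I(r>0)\}$, are then satisfied. The slope is unique by strict convexity in $\beta$.

The matrix $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ is diagonal, and at least $p|\mathcal T|-2$ of its entries exceed $cp^{-3}$. Taking $p$ to be a large multiple of $K$ gives $\sum_{j>K}\gamma_j\ge cK^{-2}$. $\Box$

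**Proof of Corollary 2.** Apply Theorems 1 and 3(ii) to the empirical distribution. The trace norm of $aa^\top-bb^\top$ is at most $\|a-b\|(\|a\|+\|b\|)$. Together with the boundedness of the path, this gives the matrix bound.

Empirical distributions of independent samples converge almost surely in the quadratic Wasserstein distance. They can thus be coupled with the population so as to converge in $L^2$. By (13), large samples from the distributions in Theorem 2 inherit its eigenvalue bound. $\Box$

**Proof of Corollary 3.** Equation (12) holds with $P$ equal to the projection onto the given subspace. Take increasing finite-dimensional subspaces with dense union. Their projections converge strongly to $P$, so the residuals converge by (13). Theorem 1 passes to the limit, and the proof of Theorem 3(ii) is unchanged. $\Box$

## References

Birman, M. Sh. and Solomjak, M. Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, **2**, 295–317.

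Bourdaud, G. and Meyer, Y. (1991) Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, **97**, 351–360.

Cook, R. D. (1998) *Regression Graphics*. New York: Wiley.

Giesen, J., Jaggi, M. and Laue, S. (2012) Approximating parameterized convex optimization problems. *ACM Transactions on Algorithms*, **9**, Article 10.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952) *Inequalities*, 2nd edition. Cambridge University Press.

Huang, D., Tian, S. and Lin, Q. (2023) On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Li, B., Artemiou, A. and Li, L. (2011) Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, **39**, 3182–3210.

Li, K. C. (1991) Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association*, **86**, 316–342.

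Loss, M. and Sloane, C. (2010) Hardy inequalities for fractional integrals on general domains. *Journal of Functional Analysis*, **259**, 1369–1379.

Musina, R. and Nazarov, A. I. (2019) A note on truncations in fractional Sobolev spaces. *Bulletin of Mathematical Sciences*, **9**, 1950001.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J. and Takeuchi, I. (2019) Safe grid search with optimal complexity. In *Proceedings of the 36th International Conference on Machine Learning*.

Newey, W. K. and Powell, J. L. (1987) Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819–847.

Oswald, P. (1992) On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, **33**, 57–66.

Shin, J., Shin, S. J. and Artemiou, A. (2024) The R package psvmSDR: a unified algorithm for sufficient dimension reduction via principal machines. arXiv:2409.01547.

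Soale, A.-N. and Dong, Y. (2022) On sufficient dimension reduction via principal asymmetric least squares. *Journal of Nonparametric Statistics*, **34**, 77–94. Statements cited here follow arXiv:2002.05264.

Wang, C., Shin, S. J. and Wu, Y. (2018) Principal quantile regression for sufficient dimension reduction with heteroscedasticity. *Electronic Journal of Statistics*, **12**, 2114–2140.
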